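# Null-Space-Based Weights for ℓ₁ Recovery with an Arbitrary Full Spark Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Xiu, Wang, Kong and Qi showed that weights chosen from the null space of the measurement matrix can relax the restricted isometry condition for $\ell_1$ recovery. We ask what such weights achieve when no isometry or coherence bound is available. We assume only that the real $m\times n$ matrix has full spark, and we study exact recovery from noiseless data.

We prove that one weight vector recovers every signal on all but a fraction $O(k^2n^2/m^3)$ of the supports of size $k$. For fixed $n/m>3/2$ and $k\ge2$, the order $\min\{1,k^2/m\}$ is optimal. For fixed $n/m$, the same weight recovers random signals of nearly linear sparsity with high probability, once the pairs in a graph of degree $O(\log^4n)$ are removed from the support. This weight comes from a fixed point argument, and no efficient construction is claimed. Finally, every full spark matrix has a weight that recovers all $k$-sparse signals if and only if $m\ge2k$ and $m>2(k-1)(n-m)$. In that case a linear program finds the weight.

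**Keywords:** Compressed sensing, weighted $\ell_1$ minimization, null space property, full spark, isotropic position.

## 1 Introduction

Let $\Phi\in\mathbb R^{m\times n}$, $m<n$, have columns $\Phi_i$ and null space $\mathcal N$. Given a weight $\mathrm w\ge0$, we say that $x$ is *recovered* if it is the unique solution of

$$\min_z\ \|z\|_{1,\mathrm w}:=\sum_i \mathrm w_i|z_i|,\qquad\text{s.t.}\qquad \Phi z=\Phi x. \tag{1}$$

**(a) Null-space-based weights.** The weight in (1) usually carries information about the signal. Zhou et al. [19] take it from $\mathcal N$ instead. They assign a value $\omega\le1$ to the $k$ coordinates on which a null vector can concentrate most. Under a condition on $\omega$, they relax the Cai–Zhang bound $\delta_{tk}<\sqrt{(t-1)/t}$ on the restricted isometry constant [5] to $\delta_{tk}<\sqrt{(t-1)/(t-1+\omega^2)}$.

The relaxed bound tends to 1 as $\omega\to0$. In the limit it asks for little more than linear independence of the columns. This suggests the following question.

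> *Suppose only that $\Phi$ has full spark, that is, any $m$ of its columns are linearly independent. How much sparsity can the best null-space-based weight guarantee?*

Full spark holds for generic matrices and permits columns that are arbitrarily close to parallel. For example, the highly coherent over-sampled DCT matrices tested in [19] have it almost surely.

**(b) Earlier work.** Juditsky and Nemirovski [12, Section 4.4] optimize a verifiable recovery condition over the weights of a given matrix. Kelner et al. [13] compute column scalings for the Lasso, assuming that some scaling satisfies a restricted eigenvalue condition. For random supports and signs, Tropp [17] and Candès and Plan [6] obtain nearly linear sparsity for well-conditioned frames, but need coherence $O(1/\log n)$.

The closest tool that needs only full spark is the theorem of Forster [9], which is also contained in work of Barthe [2]. It turns $\Phi$ into a unit norm tight frame by row operations and column scaling. The projector onto the new null space then has all entries at most $(n-m)/n$ in modulus. Hence all $k$-sparse signals are recovered when

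$$m>(2k-1)(n-m). \tag{2}$$

This says nothing for $m\le n/2$. Nor does the scaling make the coherence small, so [6, 17] do not apply.

**(c) New thresholds.** We prove four results for full spark matrices.

1. One weight recovers all signals on all but a fraction $Ck^2n^2/m^3$ of the $k$-element supports, simultaneously for every $k$ (Theorem 4.1). At a fixed undersampling ratio, almost all supports of size $o(\sqrt m)$ are therefore recovered.
2. For fixed $n/m>3/2$ and $k\ge2$, the failure rate $\min\{1,k^2/m\}$ cannot be improved beyond a constant factor (Theorem 4.2).
3. For fixed $n/m$, the barrier at $\sqrt m$ is a birthday effect. From a random support of size $o(n/\log^4n)$ one can delete a vanishing fraction of the indices so that, with random signs, the remaining signal is recovered with high probability (Theorem 4.3).
4. Recovery of all $k$-sparse signals can be guaranteed exactly when $m\ge2k$ and $m>2(k-1)(n-m)$ (Theorem 5.3). Compared with (2), this gains at most one in $k$ and saves up to $n-m$ rows.

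The main new ingredient is a normalization in which both the columns and the spans of their clusters are evenly spread (Theorem 3.2). The clusters depend on the normalization, which is why a fixed point is needed.

Section 2 collects preliminaries, and Section 3 constructs the weight. Sections 4 and 5 treat most supports and all supports, respectively. Section 6 lists what remains open.

## 2 Weighted Null Space Property

We write $[n]=\{1,\dots,n\}$, $d=n-m$ and $q=\lceil n/m\rceil$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Logarithms are natural.

**Definition 2.1** *A set $S\subseteq[n]$ is* w-good *if $\|h_S\|_{1,\mathrm w}<\|h_{S^c}\|_{1,\mathrm w}$ for all $0\ne h\in\mathcal N$. The weighted null space property (WNSP) of order $k$ holds if every set of size at most $k$ is w-good.*

A set $S$ is w-good exactly when every vector supported in $S$ is recovered [10, Chapter 4]. This depends on $\Phi$ only through $\mathcal N$. We verify recovery with the dual certificate of Fuchs [11].

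**Lemma 2.2** *Let $U$ be invertible, $\mathrm w_i=\|U\Phi_i\|>0$ and $\phi_i=U\Phi_i/\mathrm w_i$. Suppose the columns indexed by $S$ are independent, $\sigma\in\{\pm1\}^S$, and some $y$ satisfies*

$$\langle y,\phi_i\rangle=\sigma_i\quad(i\in S),\qquad |\langle y,\phi_l\rangle|<1\quad(l\notin S). \tag{3}$$

*Then every $x$ with support $S$ and signs $\sigma$ is recovered. If such a $y$ exists for every $\sigma$, then $S$ is w-good.*

**Proof.** For $0\ne h\in\mathcal N$ we have $\sum_i\mathrm w_ih_i\phi_i=0$ and $h_{S^c}\ne0$. Pairing with $y$ gives $|\sum_{i\in S}\mathrm w_i\sigma_ih_i|<\|h_{S^c}\|_{1,\mathrm w}$, which implies both claims. □

The next example shows that column norms are not an adequate weight, even for a nearly tight frame.

**Example 2.3** Take the $2m$ columns $\Phi_i^\pm=e_i\pm v$, where $v=\epsilon(1,\dots,1)^\top$ and $\epsilon>0$ is small. Weight them by their norms $\mathrm w^+>\mathrm w^-$. The relation $\Phi_i^+-\Phi_l^+=\Phi_i^--\Phi_l^-$ shows that no pair of "$+$" columns is good. Thus about a quarter of all pairs fail, and the failure survives a small perturbation to full spark. The cause is that all the clusters $\{\Phi_i^+,\Phi_i^-\}$ have the direction $v$ in their span.

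We also need two known inequalities. The first is symmetrization followed by contraction [14, Lemma 6.3 and Theorem 4.12], used as in [16]. The second follows from the matrix Chernoff bound [18, Theorem 1.1].

**Lemma 2.4** *(i) Independent bounded random vectors $v_b$ satisfy*

$$\Big(\mathbb E\max_{\sigma_b=\pm1}\Big\|\sum_b\sigma_bv_b\Big\|^2\Big)^{1/2}\le\sup_{\|u\|\le1}\sum_b\mathbb E|\langle u,v_b\rangle|+4\Big(\sum_b\mathbb E\|v_b\|^2\Big)^{1/2}.$$

*(ii) Let $Y_l$ be independent positive semidefinite $D\times D$ matrices with $\|Y_l\|\le\eta$. If $t\ge6\|\sum_l\mathbb EY_l\|$, then $\mathbb P(\|\sum_lY_l\|\ge t)\le D\,2^{-t/\eta}$.*

## 3 A New Weighting Scheme

In this section $\Phi$ has full spark. For a symmetric $m\times m$ matrix $X$ and $\alpha\subseteq[n]$, let $P(X,\alpha)$ be the orthogonal projector onto the span of the vectors $e^X\Phi_i$, $i\in\alpha$. Let $X_-\succeq0$ be the negative part of $X$. The log-determinant functional in the next proof is standard in the Brascamp–Lieb theory [2, 3].

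**Lemma 3.1** *There is a constant $C_\Phi\ge0$ such that, for every symmetric $X$ and all disjoint nonempty sets $\alpha_1,\dots,\alpha_g$ of total size at most $m$,*

$$\sum_{b=1}^g\operatorname{tr}\big(P(X,\alpha_b)X\big)\ge-\operatorname{tr}X_--C_\Phi .$$

**Proof.** For $|\alpha|\le m$, let $\Phi_\alpha$ be the submatrix with columns in $\alpha$, and put $f_\alpha(X)=\frac12\log\det(\Phi_\alpha^\top e^{2X}\Phi_\alpha)$. This is finite by full spark. Let $x_1,\dots,x_m$ be the eigenvalues of $X$. The Cauchy–Binet formula in an eigenbasis of $X$ gives

$$e^{2f_\alpha(tX)}=\sum_{|\beta|=|\alpha|}c_\beta\exp\Big(2t\sum_{l\in\beta}x_l\Big),\qquad c_\beta\ge0 .$$

Hence $f_\alpha(X)\ge f_\alpha(0)-\operatorname{tr}X_-$, and $t\mapsto f_\alpha(tX)$ is convex. Its derivative at $t=1$ is $\operatorname{tr}(P(X,\alpha)X)$, which is therefore at least $f_\alpha(X)-f_\alpha(0)$.

For $\alpha=\bigcup_b\alpha_b$, Fischer's determinant inequality gives $\sum_bf_{\alpha_b}(X)\ge f_\alpha(X)$. The sum in the lemma is thus at least $-\operatorname{tr}X_-+f_\alpha(0)-\sum_bf_{\alpha_b}(0)$. There are only finitely many families of sets, so a single $C_\Phi$ works. □

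Given an invertible $U$, define $\mathrm w_i$ and $\phi_i$ as in Lemma 2.2. The *cluster* of $i$ and its span are

$$N(i)=\{l:\ |\langle\phi_i,\phi_l\rangle|\ge1/2\},\qquad E_i=\operatorname{span}\{\phi_l:\ l\in N(i)\}.$$

Let $P_i$ be the orthogonal projector onto $E_i$.

**Theorem 3.2** *If $\Phi$ has full spark and $m\ge80q$, there is an invertible $U$ such that*

$$\sum_{i=1}^n\phi_i\phi_i^\top\preceq4q\,I,\qquad \sum_{i=1}^nP_i\preceq8(80q)^2I,\qquad \dim E_i\le16q. \tag{4}$$

**Proof.** Put $L=80q$. For symmetric $X$, let $\phi_i(X)=e^X\Phi_i/\|e^X\Phi_i\|$ and $N_\tau(i)=\{l:|\langle\phi_i(X),\phi_l(X)\rangle|\ge\tau\}$. Define

$$A(X)=\sum_i\phi_i(X)\phi_i(X)^\top,\qquad B(X)=4\int_{1/4}^{1/2}\sum_iP\big(X,N_\tau(i)\big)\,d\tau .$$

At a given $X$, the sets $N_\tau(i)$ are locally constant for all but finitely many $\tau$. So $B$ is continuous by dominated convergence. Let $\chi(X)\in[0,1]$ be a continuous cutoff, equal to 1 when $\|A(X)\|\le4q$ and to 0 when $\|A(X)\|\ge5q$. We look for a zero of the continuous map

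$$F(X)=\frac{A(X)}{4q}+\frac{\chi(X)B(X)}{8L^2}+e^X-I .$$

The singletons split into $q$ families to which Lemma 3.1 applies. Therefore

$$\operatorname{tr}(A(X)X)\ge-q(\operatorname{tr}X_-+C_\Phi).$$

Now suppose $\chi(X)>0$ and fix $\tau\ge1/4$. Then $|N_\tau(i)|\le16\|A(X)\|\le L$. The relation $l\in N_\tau(i)$ is symmetric, so each $N_\tau(i)$ meets at most $L^2$ of these sets, including itself. Greedy colouring splits them into at most $L^2$ classes of pairwise disjoint sets.

Divide each class into as few groups as possible of at most $\lfloor m/L\rfloor\ge m/(2L)$ sets. This produces at most $L^2+2Ln/m\le2L^2$ groups, each of total size at most $m$. By Lemma 3.1,

$$\operatorname{tr}(B(X)X)\ge-2L^2(\operatorname{tr}X_-+C_\Phi).$$

Since $x(e^x-1)\ge|x|-1$ for all real $x$, we obtain for every $X$

$$\operatorname{tr}(F(X)X)\ge-\tfrac12(\operatorname{tr}X_-+C_\Phi)+\operatorname{tr}|X|-m .$$

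This is positive on a sufficiently large sphere. By Brouwer's theorem, $F$ has a zero $X$. Take $U=e^X$.

The first three terms of $F(X)$ are positive semidefinite and sum to $I$. Hence $A(X)\preceq4qI$, so $\chi(X)=1$, and then $B(X)\preceq8L^2I$. For $\tau\le1/2$ we have $N(i)\subseteq N_\tau(i)$, so $\sum_iP_i\preceq B(X)$. Finally, $|N(i)|\le4\|A(X)\|\le16q$. □

The weight used below is $\mathrm w_i=\|U\Phi_i\|$ for this $U$. Its certificates will satisfy

$$P_iy=\sigma_i\phi_i\qquad(i\in S). \tag{5}$$

If (5) holds and $l\in N(i)$, then $\langle y,\phi_l\rangle=\sigma_i\langle\phi_i,\phi_l\rangle$. No two columns are parallel, so this has modulus less than 1 for $l\ne i$. Thus (5) gives (3) on all the clusters of $S$, however close their columns are. Only the indices outside these clusters remain to be checked.

To solve (5), we use the block Gram operator of a list of indices $i_1,\dots,i_k$. It acts on $\bigoplus_aE_{i_a}$ by

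$$(\mathcal Gu)_a=P_{i_a}\sum_bu_b .$$

Its diagonal blocks are identities. Moreover, $\langle u,\mathcal Gu\rangle=\|\sum_au_a\|^2$ and $\|\mathcal G\|=\|\sum_aP_{i_a}\|$.

## 4 Recovery of Most Supports

### 4.1 The Main Bound

**Theorem 4.1** *There is an absolute constant $C$ with the following property. Every full spark $\Phi\in\mathbb R^{m\times n}$ has a weight $\mathrm w>0$ such that, for every $k$, the fraction of $k$-element sets that are not w-good is at most $Ck^2n^2/m^3$.*

**Proof.** Put $\Delta=k^2q^2/m\le4k^2n^2/m^3$. We may assume that $\Delta$ is smaller than a suitable absolute constant, since otherwise the claim is trivial. In particular $m\ge80q$ and $k\le m$. Take the weight of Section 3.

Draw $i_1,\dots,i_k$ independently and uniformly from $[n]$. Write $\psi_a=\phi_{i_a}$ and $Q_a=P_{i_a}$. With $\beta=8/m$, (4) gives

$$\mathbb E\psi_a\psi_a^\top\preceq\beta I,\qquad \|\mathbb EQ_a\|=O(q/m),\qquad \operatorname{tr}Q_a\le16q .$$

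*Step 1: the cluster spans are nearly orthogonal.* We have

$$\mathbb E\|\mathcal G-I\|_F^2=\sum_{a\ne b}\mathbb E\operatorname{tr}(Q_aQ_b)=O(\Delta).$$

In particular, $\mathbb E\|\mathcal G\|=O(1)$.

*Step 2: the interference is small for all signs.* Define $r(\sigma)\in\bigoplus_aE_{i_a}$ by $r(\sigma)_a=Q_a\sum_{b\ne a}\sigma_b\psi_b$, and let $Z=\max_\sigma\|r(\sigma)\|$.

Let $J$ be a uniformly random subset of $[k]$. Each pair $a\ne b$ has $a\in J$ and $b\notin J$ with probability $1/4$. Therefore

$$Z\le4\,\mathbb E_J\max_\sigma\Big\|H_J^{1/2}\sum_{b\notin J}\sigma_b\psi_b\Big\|,\qquad H_J=\sum_{a\in J}Q_a .$$

Condition on $J$ and on $i_a$ for $a\in J$. By Lemma 2.4(i), the root mean square of the maximum is at most

$$k\sqrt{\beta\|H_J\|}+4\sqrt{k\beta\operatorname{tr}H_J}.$$

Since $\|H_J\|\le\|\mathcal G\|$ and $\operatorname{tr}H_J\le16qk$, it follows that $\mathbb EZ^2=O(\Delta)$.

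*Step 3: columns outside the clusters.* For $l\in[n]$ put $g_{la}=|\langle\phi_l,\psi_a\rangle|$ and $\xi_{la}=g_{la}-\mathbb Eg_{la}$. Note that $\mathbb Eg_{la}\le\sqrt\beta$. Define

$$U_l=\sum_{a\ne b}\xi_{la}\xi_{lb},\qquad V_l=\sum_{a\ne b}g_{la}^2g_{lb}^2 .$$

Independence gives $\mathbb EU_l^2\le2k^2\beta^2$ and $\mathbb EV_l\le k^2\beta^2$, and we have $nk^2\beta^2=O(\Delta)$. By Markov's inequality and a union bound over $l$, with probability $1-O(\Delta)$,

$$\|\mathcal G-I\|\le\tfrac12,\qquad Z\le\tfrac15,\qquad |U_l|,\ V_l\le0.01\quad\text{for all } l. \tag{6}$$

Assume (6), and let $l\notin\bigcup_aN(i_a)$. Then every $g_{la}<1/2$. The sum $\Sigma=\sum_ag_{la}^2$ satisfies $\Sigma^2\le\Sigma/4+V_l$, so $\Sigma\le0.29$. As $\Delta$ is small, $k\sqrt\beta\le0.1$. Using $\xi_{la}^2\le g_{la}^2+\beta$, we get

$$\sum_ag_{la}\le k\sqrt\beta+\sqrt{\Sigma+k\beta+U_l}\le0.1+\sqrt{0.31}<\tfrac23. \tag{7}$$

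*Step 4: the certificate.* Under (6), $\mathcal G$ is invertible, so the indices $i_a$ are distinct. Given any signs $\sigma$, set

$$u=\mathcal G^{-1}r(\sigma),\qquad y=\sum_a\sigma_a\psi_a-\sum_au_a .$$

Then $Q_ay=\sigma_a\psi_a$, which is (5). Also

$$\Big\|\sum_au_a\Big\|^2=\langle\mathcal G^{-1}r(\sigma),r(\sigma)\rangle\le\tfrac2{25}.$$

Together with (7), this gives $|\langle y,\phi_l\rangle|<2/3+\sqrt2/5<1$ outside the clusters. By Lemma 2.2, the set $\{i_1,\dots,i_k\}$ is w-good.

Conditioned on the indices being distinct, this set is uniform among $k$-element sets. The conditioning can only increase the probability of (6), and the theorem follows. □

### 4.2 Optimality of the Bound

A matrix with many short dependencies is not enough for a lower bound. After a perturbation to full spark, a weight with a huge dynamic range can exploit the perturbation. The next proof shows that this cannot happen for too many of the dependencies at once.

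**Theorem 4.2** *Let $2n\ge3m+2$. There is a full spark $\Phi\in\mathbb R^{m\times n}$ with the following property for every $\mathrm w\ge0$ and $2\le k\le n$. Choose a $k$-element support and its signs uniformly at random. With probability at least*

$$\frac{\mu}{1+\mu},\qquad \mu=\frac{(2n-3m-1)\,k(k-1)}{12n^2},$$

*no vector with this support and these signs is recovered.*

**Proof.** Let $g=\lfloor n/3\rfloor$, so that $2g\ge m$. Choose $2g$ vectors $u_b,v_b\in\mathbb R^m$, any $m$ of which are independent. Let $\Phi^0$ consist of the triples $u_b,v_b,u_b+v_b$ and at most two further columns. Let $h^b$ be its null vector with entries $(1,1,-1)$ on the $b$th triple.

Choose a full spark $\Phi$ so close to $\Phi^0$ that the following holds. For every $b$ and every set $J$ indexing a basis of columns of $\Phi^0$, the matrix $\Phi$ has a null vector $h^b+h'$ with $h'$ supported in $J$ and $\|h'\|_1\le1/2$. This is possible because there are finitely many pairs $(b,J)$.

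Given $\mathrm w$, let $\mathrm w^*$ be the least value for which the columns of $\Phi^0$ with $\mathrm w_i\le\mathrm w^*$ span $\mathbb R^m$. Take a basis $J$ among them. The columns with $\mathrm w_i<\mathrm w^*$ lie in a hyperplane, which contains at most $(m-1)/2$ whole triples. Hence at least

$$g-\frac{m-1}2\ge\frac{2n-3m-1}{6}$$

triples contain an index of weight at least $\mathrm w^*$.

Consider such a triple, with weights $\mathrm w_{(1)}\ge\mathrm w_{(2)}\ge\mathrm w_{(3)}$. Let $T$ consist of its two heaviest indices, and put $h=h^b+h'$. Then

$$\sum_{i\in T}\mathrm w_ih_i^bh_i-\|h_{T^c}\|_{1,\mathrm w}\ge\mathrm w_{(1)}+\mathrm w_{(2)}-\mathrm w_{(3)}-\mathrm w^*/2\ge0 .$$

If $x$ has signs $\pm h^b$ on $T$, it follows that $\|x\mp th\|_{1,\mathrm w}\le\|x\|_{1,\mathrm w}$ for small $t>0$. So $x$ is not recovered.

Let $Y$ count the pairs $T$ that occur in the random support with such signs. Each occurs with probability $k(k-1)/(2n(n-1))$, so $\mathbb EY\ge\mu$. The pairs are disjoint, so these events are pairwise nonpositively correlated, and $\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2$. Therefore $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb EY^2\ge\mu/(1+\mu)$. □

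For $n/m$ in a compact subset of $(3/2,\infty)$, large $m$ and $2\le k\le n$, Theorems 4.1 and 4.2 give

$$\sup_{\Phi\text{ full spark}}\ \inf_{\mathrm w}\ \mathbb P_{|S|=k}\big(S\text{ is not w-good}\big)\ \asymp\ \min\{1,k^2/m\}.$$

This law does not extend below the ratio $3/2$. For $n<3m/2$ and $m\ge4$, Theorem 5.3 provides a weight for which every pair is good.

### 4.3 Beyond the Square Root

The failures above come from a sparse collection of pairs. We now show that, for every full spark matrix, avoiding a sparse collection of pairs is enough to reach nearly linear sparsity. The use of decoupling with a matrix Chernoff bound follows [7, 17].

**Theorem 4.3** *For every $\nu>1$ there is a constant $C$ with the following property. Let $\Phi$ have full spark and $n\le\nu m$. For the weight of Theorem 4.1, there is a graph $\Gamma$ on $[n]$, of maximum degree at most $C\log^4n$, for which the following holds.*

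*Let $S$ contain each index independently with probability $p\le1/(C\log^2n)$. Let $S'\subseteq S$ be any subset, chosen as a function of $S$, that contains no edge of $\Gamma$. Give $S'$ independent uniform signs. Then, with probability at least $1-C/n$, every vector with support $S'$ and these signs is recovered.*

Deleting the indices of $S$ that have a neighbour in $S$ removes at most $Cnp^2\log^4n$ indices on average. This is $o(np)$ when $p=o(\log^{-4}n)$.

**Proof.** Constants may depend on $\nu$, and we may assume that $n$ is large. Put

$$t_{il}=\|P_iP_l\|_F,\qquad \eta=\frac1{2000\log n},\qquad \theta^2=\frac{\eta}{10\log n}.$$

By (4), $\sum_it_{il}^2=\operatorname{tr}(P_l\sum_iP_i)\le C_1$ for every $l$. Call $i$ and $l$ *partners* if $t_{il}\ge\theta$. Each index is its own partner and has at most $C_1/\theta^2$ partners. Join two distinct indices in $\Gamma$ if they have a common partner. The maximum degree is then $O(\log^4n)$.

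Take the block Gram operator of all $n$ indices and set the blocks of all partner pairs to zero. Call the result $\mathcal W$. The full operator has norm $O(1)$ by (4). The norms of the deleted blocks sum to at most $C_1/\theta$ in each row and column. Hence $\|\mathcal W\|=O(1/\theta)$. By choosing $C$ large, we make $p/\theta^2$ as small as needed below.

Lemma 2.4(ii) with $D=1$ and a union bound show that, with probability $1-O(n^{-5})$,

$$\sum_{i\in S:\ t_{il}<\theta}t_{il}^2\le\eta\qquad\text{for all } l\in[n]. \tag{8}$$

We next show that, with probability $1-O(n^{-3})$, the submatrix on $S$ satisfies

$$\|\mathcal W_{S,S}\|\le1/2. \tag{9}$$

The diagonal blocks of $\mathcal W$ vanish. So $\|\mathcal W_{S,S}\|\le4\,\mathbb E_JY_J$, where $J\subseteq[n]$ is uniform and $Y_J=\|\mathcal W_{S\cap J,\,S\setminus J}\|$.

Fix $J$ and condition on $S\cap J$. Outside an event of probability $O(n^{-5})$, (8) holds with $S\cap J$ in place of $S$. Then $Y_J^2$ is the norm of the sum of the independent positive semidefinite matrices

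$$\mathbf 1_{\{l\in S\}}\,\mathcal W_{S\cap J,l}\,\mathcal W_{S\cap J,l}^\top,\qquad l\notin J .$$

Each has norm at most $\eta$ and dimension $O(n)$. The mean of the sum has norm at most $p\|\mathcal W\|^2\le1/1536$. Lemma 2.4(ii) with $t=1/256$ gives $\mathbb P(Y_J>1/16)=O(n^{-4})$.

Since $Y_J\le\|\mathcal W\|$ always, $\mathbb E(Y_J-1/16)_+=O(n^{-4}\log n)$. Averaging over $J$ and applying Markov's inequality proves (9).

Now assume (8) and (9). No two distinct elements of $S'$ are partners, so the block Gram operator of $S'$ is $\mathcal G=I+\mathcal W_{S',S'}$. In particular $\|\mathcal G^{-1}\|\le2$, and the columns indexed by $S'$ are independent. Put $u=\mathcal G^{-1}(\sigma_i\phi_i)_{i\in S'}$ and $y=\sum_iu_i$. Then (5) holds on $S'$.

For $l$ outside the clusters of $S'$, we have

$$\langle y,\phi_l\rangle=\sum_{i\in S'}\sigma_i\langle\phi_i,(\mathcal G^{-1}v)_i\rangle,\qquad v=(P_i\phi_l)_{i\in S'} .$$

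The index $l$ has at most one partner $i_0$ in $S'$. Let $v'$ be $v$ with all blocks except $i_0$ set to zero, and let $v'=0$ if there is no such partner. By (8), both $\|v-v'\|$ and $\|\mathcal W_{S',S'}v'\|$ are at most $\sqrt\eta$. Thus

$$\|\mathcal G^{-1}v-v'\|=\|\mathcal G^{-1}(v-v'-\mathcal W_{S',S'}v')\|\le4\sqrt\eta .$$

The contribution of $v'$ to $\langle y,\phi_l\rangle$ is either zero or $\pm\langle\phi_{i_0},\phi_l\rangle$, so it has modulus less than $1/2$. By Hoeffding's inequality, the remainder has modulus at least $1/2$ with probability at most $2e^{-1/(128\eta)}\le2n^{-15}$. A union bound over $l$ and Lemma 2.2 complete the proof. □

## 5 Recovery of All Supports

For a square matrix $M$, let $B_M$ have zero diagonal and off-diagonal entries $|M_{ij}|$. We regard a $1\times1$ matrix as irreducible. The first lemma describes the only obstruction to a weight that spreads out every null vector.

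**Lemma 5.1** *Let $s\ge1$. At least one of the following holds.*

*(i) Some $\mathrm w>0$ satisfies $(s+1)\mathrm w_i|h_i|<\|h\|_{1,\mathrm w}$ for all $i$ and all $0\ne h\in\mathcal N$.*

*(ii) There are a nonempty set $I$ and null vectors $h^{(i)}$, $i\in I$, supported in $I$, with the following properties. The matrix $M=(h^{(i)}_j)_{i,j\in I}$ has unit diagonal, and $B_M$ is irreducible with spectral radius at most $s$.*

**Proof.** The orthants cut $\{h\in\mathcal N:h_i=1\}$ into pointed polyhedra. Let $\mathcal C_i$ be the finite set of their vertices. Statement (i) holds if the finite system

$$\sum_{j\ne i}\mathrm w_j|h_j|>s\,\mathrm w_i\qquad(i\in[n],\ h\in\mathcal C_i)$$

has a solution $\mathrm w\ge0$, because such a solution can be perturbed to a positive one.

Otherwise, linear programming duality gives multipliers $\lambda_{i,h}\ge0$, not all zero, such that

$$\sum_{i\ne j}\sum_h\lambda_{i,h}|h_j|\le s\pi_j\quad\text{for all } j,\qquad\text{where } \pi_j=\sum_h\lambda_{j,h}.$$

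For $i\in I_0=\operatorname{supp}\pi$, put $h^{(i)}=\sum_h\lambda_{i,h}h/\pi_i$. Then $h_i^{(i)}=1$ and $\sum_{i\in I_0\setminus\{j\}}\pi_i|h^{(i)}_j|\le s\pi_j$ for all $j$. So these vectors are supported in $I_0$, and the matrix of their off-diagonal moduli has spectral radius at most $s$. Take for $I$ a strongly connected component of its digraph with no outgoing arc. □

Rank bounds of this kind go back to Fan and Hoffman [8], whose estimate has the form $N\le(s+1)r$. We need a sharper one. Its proof uses Lovász's partition argument [15], Perron weights as in [1], and recolouring in the style of Brooks' theorem [4].

**Lemma 5.2** *Let $s\ge1$ be an integer. Let $M$ be an $N\times N$ real matrix of rank $r$ with unit diagonal, such that $B_M$ is irreducible with spectral radius at most $s$.*

*(i) Then $N\le sr+1$.*

*(ii) If $N=sr+1$ and $s,r\ge2$, then some $r$ columns of $M$ are linearly dependent.*

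**Proof.** Scale the rows of $M$ by the left Perron vector of $B_M$, and the columns by the right Perron vector. This preserves the rank and the independence of columns. The new matrix, still called $M$, has diagonal entries $c_i>0$. Its off-diagonal moduli sum to at most $sc_i$ in row $i$ and in column $i$.

Give each pair $\{i,j\}$ the weight $a_{ij}=(|M_{ij}|+|M_{ji}|)/2$. The pairs of positive weight form a connected graph. Write $a(i,J)=\sum_{j\in J\setminus\{i\}}a_{ij}$. For $z$ supported in $J$,

$$z^\top Mz\ge\sum_{i\in J}\big(c_i-a(i,J)\big)z_i^2+\sum_{\{i,j\}\subseteq J}a_{ij}\big(|z_i|-|z_j|\big)^2. \tag{10}$$

Call a partition of the vertices into $s$ possibly empty classes *optimal* if it minimizes the total weight within classes. In an optimal partition, a vertex $i$ of a class $J$ has $a(i,J)\le a(i,J')$ for every class $J'$. Hence $a(i,J)\le c_i$.

Call $i$ *tight* if $a(i,J)=c_i$. A tight vertex has weight $c_i$ to every class, so moving it to any class preserves optimality. A connected component of a class is *tight* if all its vertices are tight. We use two observations.

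(A) Let $z$ be supported in a class, with $z^\top Mz=0$. By (10), $|z|$ is constant on each component and vanishes on every component that is not tight.

(B) Move a vertex $v$ from a tight component $K$ to another class. Every tight component of the new partition either contains $v$, or was already a tight component different from $K$. Indeed, each piece of $K\setminus\{v\}$ contains a neighbour of $v$, and that neighbour is no longer tight.

*(i)* Say that an optimal partition is *rooted at $v_0$* if every tight component contains $v_0$. To find one, fix $v_0$ and choose an optimal partition that minimizes the sum of the graph distances from $v_0$ to the tight components.

Suppose a tight component $K$ misses $v_0$. Let $v\in K$ be nearest to $v_0$, and let $u$ be a neighbour of $v$ that is nearer still. Then $u$ lies in another class. Moving $v$ to that class decreases the sum by (B), a contradiction.

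In a rooted partition, (A) shows that the principal submatrix on $J\setminus\{v_0\}$ is nonsingular for every class $J$. Hence $|J\setminus\{v_0\}|\le r$, and $N\le sr+1$.

*(ii)* Suppose that any $r$ columns are independent. In every rooted partition, the class $J$ of the root has exactly $r+1$ elements. The columns in $J$ therefore have a dependency $Mz=0$ whose support is all of $J$. By (A), every component of $J$ is tight and so contains the root. Thus $J$ is a single tight component, and $|z|$ is constant on $J$.

Consequently any vertex of $J$ may serve as the root. By (B), moving the root to another class gives a rooted partition again. Given $u\in J$ and $u'\notin J$, move $u$ to the class of $u'$, and then move $u'$ to $J\setminus\{u\}$. This exchanges $u$ and $u'$. Repeating such exchanges shows that every set of $r+1$ columns has a dependency with coefficients $\pm1$, unique up to scale.

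Take such dependencies $z$ on $\{1,3,\dots,r+2\}$ and $z'$ on $\{2,3,\dots,r+2\}$, with $z_3=z'_3$. Then $z-z'$ is a dependency on $\{1,2,4,\dots,r+2\}$, so its entries there have equal moduli. But its first entry is $\pm1$, while its fourth is even. This is a contradiction. □

**Theorem 5.3** *Let $1\le m<n$ and $k\ge1$. Every full spark $\Phi\in\mathbb R^{m\times n}$ has a weight satisfying the WNSP of order $k$ if and only if*

$$m\ge2k\qquad\text{and}\qquad m>2(k-1)(n-m). \tag{11}$$

*Under (11), such a weight is given by any solution of the following feasible linear system in $\mathrm w$ and $y_1,\dots,y_n\in\mathbb R^m$:*

$$\mathrm w_i\ge1,\qquad \langle y_i,\Phi_i\rangle\ge(2k-1)\mathrm w_i+1,\qquad |\langle y_i,\Phi_j\rangle|\le\mathrm w_j\quad(j\ne i). \tag{12}$$

**Proof.** Put $s=2k-1$ and assume (11). Suppose that Lemma 5.1(ii) holds, and let $r\ge1$ be the rank of $M$. By full spark, the null vectors supported in $I$ form a space of dimension $|I|-m$. Hence $r\le|I|-m\le d$, and Lemma 5.2(i) gives

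$$m\le|I|-r\le(s-1)r+1\le(s-1)d+1\le m .$$

So equality holds throughout. As $m\ge s+1$, this forces $s\ge3$, $r=d\ge2$ and $|I|=n=sd+1$.

The rows of $M$ now span $\mathcal N$. By full spark, no nonzero null vector vanishes on $d$ coordinates, so any $d$ columns of $M$ are independent. This contradicts Lemma 5.2(ii).

Therefore Lemma 5.1(i) holds, that is, $\mathrm w_i|h_i|<\|h\|_{1,\mathrm w}/(2k)$ for all $i$ and all $0\ne h\in\mathcal N$. Summing over at most $k$ indices gives the WNSP. By duality,

$$\min\Big\{\sum_{j\ne i}\mathrm w_j|h_j|:\ h\in\mathcal N,\ h_i=1\Big\}=\max\big\{\langle y,\Phi_i\rangle:\ |\langle y,\Phi_j\rangle|\le\mathrm w_j\ \ (j\ne i)\big\}.$$

So, up to a rescaling of $\mathrm w$, Lemma 5.1(i) is equivalent to (12). This system is a form of the verifiable condition of [12].

Conversely, suppose $m<2k$. Then some nonzero null vector has at most $2k$ nonzero entries. Its support splits into two sets of size at most $k$, which cannot both be good.

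Finally, suppose $m\le2(k-1)d$, that is, $n\le sd$. Divide $[n]$ into $d$ nonempty blocks of size at most $2k-1$. Choose $d$ generic vectors within $\ell_1$ distance $1/2$ of the indicator vectors of the blocks. They span the null space of a full spark matrix.

Given $\mathrm w$, take a block containing an index of maximum weight $\mathrm w_{\max}$, and let $h$ be the corresponding vector. Let $S$ consist of the $k$ heaviest indices of the block, or of the whole block if it is smaller. The weight of $S$ exceeds that of the rest of the block by at least $\mathrm w_{\max}$. Hence

$$\|h_S\|_{1,\mathrm w}-\|h_{S^c}\|_{1,\mathrm w}\ge\mathrm w_{\max}/2\ge0,$$

and $S$ is not good. □

The sufficiency argument also applies without full spark. A weight with the WNSP of order $k$ exists whenever, for every $r\ge1$, each $r$-dimensional subspace of $\mathcal N$ involves at least $(2k-1)r+2$ coordinates. The case $r=1$ of this condition is just the uniqueness of $k$-sparse solutions.

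## 6 Conclusion

Full spark alone gives substantial guarantees for $\ell_1$ minimization once the weight is adapted to the null space. At a fixed undersampling ratio $m/n<2/3$, the sparsity that can be guaranteed for most supports has order $\sqrt m$. It rises to nearly linear order for random signs when a sparse set of pairs is avoided. For all supports, the exact answer is (11).

Three questions remain open. We do not know whether the weight of Section 3 can be computed in polynomial time. Theorem 4.1 gives no information once $n$ reaches the order $m^{3/2}$. We also have not determined the threshold for most supports when $n/m\le3/2$.
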